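# Variational composition of monotone operators under a qualification condition of fractional order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pennanen, Revalski and Théra showed that, in reflexive Banach spaces, the variational composition of a maximal monotone operator with a linear mapping is maximal whenever the pointwise composition has a maximal closure. We prove that for a product of two operators, with nonempty pointwise composition, this hypothesis is needed for one factor only, provided the other satisfies a qualification inequality of order $\alpha>1/2$ with a small explicit constant. It follows that the variational sum of two maximal monotone operators with intersecting domains is maximal if one has a small relative bound with respect to the other in the interpolation classes of some order $\alpha>1/2$. The perturbation theorem of Brezis, Crandall and Pazy requires order 1. Both of our results fail at $\alpha=1/2$. They are illustrated by elliptic operators with singular coefficients.

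*Keywords:* Maximal monotone operator; Variational composition; Variational sum; Interpolation class; Relative boundedness; Elliptic PDE

## 1. Introduction

The letters $X$, $Y$ and $U$ will denote real reflexive Banach spaces. Given a maximal monotone $T:U\rightrightarrows U^*$ and a continuous linear $A:X\to U$, the mapping $A^*TA$ is monotone but need not be maximal. As a substitute, Pennanen, Revalski and Théra [14] introduced the *variational composition*
$$(A^*TA)_v=\operatorname*{g-lim\,inf}_{\lambda\searrow0}A^*T_\lambda A,$$
where $T_\lambda$ is the Yosida regularization. It is modelled on the variational sum of Attouch, Baillon and Théra [2]. The general maximality theorem of [14] says that $(A^*TA)_v$ equals the closure of $A^*TA$ when that closure is maximal. Subdifferentials are treated there separately.

Later work showed that the variational sum contains the extended sum [9], and that the variational composition is a representable extension of the pointwise one [10]; see [6] for nonreflexive spaces. These results yield maximality when a smaller operator, built from the graphs or their enlargements, is already maximal. The classical way to verify this for a sum is the theorem of Brezis, Crandall and Pazy [5]: $S+P$ is maximal if $\operatorname{dom}S\subset\operatorname{dom}P$ and
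$$|P(x)|\le k|S(x)|+c(\|x\|),\qquad k<1. \tag{1}$$
Here $|\cdot|$ is the least norm of an element of a set, and $c$ always denotes a nondecreasing function from $[0,\infty)$ to itself.

Our aim is a maximality theorem that still applies when the pointwise and extended compositions consist of a single point. We split the operator into two factors. One is as in [14]. The other satisfies an inequality, called $(Q_\alpha)$ below, involving the interpolation classes of D. Brézis [3] of some order $\alpha>1/2$. When the second factor is absent, our statement reduces to the maximality theorems of [14], which are used in its proof.

The principal consequence is that, for small $k$, condition (1) is needed only between interpolation classes of order $\alpha>1/2$. No inclusion of domains is required, and neither operator has to be linear, a subdifferential or given by a form. The closest precedents known to us are Kato's pseudo-Friedrichs extension [12, Theorem VI.3.11], which is linear, and [8, Theorem 4.7], which compares interpolation classes under a bound of type (1).

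Section 2 collects the tools, and Section 3 contains the main theorem. Perturbations and variational sums are studied in Section 4. Section 5 shows that $\alpha=1/2$ cannot be allowed, and Section 6 treats elliptic operators with singular coefficients.

## 2. Preliminaries

As in [14], all norms and dual norms are taken locally uniformly rotund. Every duality mapping is denoted by $J$. We put $T_\lambda=(T^{-1}+\lambda J^{-1})^{-1}$ for $\lambda\ge0$, so that $T_0=T$. Products of the underlying spaces carry the $\ell^2$-norm, which gives $(R\times T)_\lambda=R_\lambda\times T_\lambda$. For $p=(x,x^*)\in X\times X^*$ we write
$$\|p\|=\max\{\|x\|,\|x^*\|\},\qquad \pi(p)=\langle x,x^*\rangle .$$
The graph of $\operatorname{g-lim\,inf}C_\lambda$ consists of the points whose distance from $\operatorname{gph}C_\lambda$ tends to zero.

The following facts are known; see [15] for (a), [1] for (c), and [14] for (b) and (d).

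**Theorem 2.1.** *Let $G:X\rightrightarrows X^*$ and $T:U\rightrightarrows U^*$ be maximal monotone.*

(a) *For every $(x,x^*)$ and $t>0$ there is $(z,z^*)\in\operatorname{gph}G$ with $J(z-x)+t(z^*-x^*)=0$. The sum of $G$ and an everywhere defined maximal monotone mapping is maximal monotone.*

(b) *For $\lambda>0$, $T_\lambda$ is single valued and continuous on $U$, $A^*T_\lambda A$ is maximal monotone, and $\|T_\lambda u\|\le\|u^*\|$ whenever $u^*\in T(u)$. Moreover, $\operatorname{dom}(A^*TA)\subset\operatorname{dom}(A^*TA)_v$.*

(c) *The lower limit of a family of maximal monotone mappings is monotone and has closed graph. If it contains $G$, the family graph-converges to $G$.*

(d) *If $\overline{A^*TA}$ is maximal monotone, it equals $(A^*TA)_v$. If $f$ is proper, convex and lower semicontinuous and $f\circ A$ is proper, then $(A^*\partial fA)_v=\partial(f\circ A)$.*

The next inequality is of a standard type; its case $\lambda=0$ contains [14, Lemma 3.1].

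**Lemma 2.1.** *Let $\lambda,\mu\ge0$, $u^*\in T_\lambda(u)$ and $v^*\in T_\mu(v)$. Then*
$$\langle u-v,u^*-v^*\rangle\ge\lambda\|u^*\|^2+\mu\|v^*\|^2-(\lambda+\mu)\|u^*\|\,\|v^*\| .$$
*If $\mu>0$, the right side is at least $-(\lambda-\mu)^2\|u^*\|^2/(4\mu)$.*

**Proof.** Apply the monotonicity of $T$ to $(u-\lambda J^{-1}u^*,u^*)$ and $(v-\mu J^{-1}v^*,v^*)$. Then minimize over $\|v^*\|$. □

Combining it with the usual proof of the Brøndsted–Rockafellar property of enlargements (see [7]), we can pass between nearby values of the parameter.

**Lemma 2.2.** *Let $G$ be maximal monotone and $G^\lambda=G+A^*T_\lambda A$ for $\lambda>0$. If $(x,x^*)\in\operatorname{gph}G^\lambda$, $\mu\in[\lambda/2,2\lambda]$ and $t>0$, there is $(z,z^*)\in\operatorname{gph}G^\mu$ with*
$$\|z-x\|=t\|z^*-x^*\|\le(t\lambda/8)^{1/2}\|T_\lambda Ax\| .$$

**Proof.** Take $(z,z^*)$ from Theorem 2.1(a) applied to $G^\mu$. Since $G$ is monotone and $(\lambda-\mu)^2/(4\mu)\le\lambda/8$, Lemma 2.1 gives
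$$\|z-x\|^2=-t\langle z-x,z^*-x^*\rangle\le\frac{t\lambda}8\|T_\lambda Ax\|^2 .\qquad\square$$

For $0<\alpha\le1$ and $0<\lambda\le1$, define
$$\kappa_T(t,u)=\inf\{\|u-v\|+t\|v^*\|\mid v^*\in T(v)\},$$
$$[u]_{T,\alpha,\lambda}=\sup_{\lambda\le t\le1}t^{-\alpha}\kappa_T(t,u),\qquad [u]_{T,\alpha}=\sup_{0<t\le1}t^{-\alpha}\kappa_T(t,u).$$
The function $\kappa_T$ is nondecreasing in $t$ and 1-Lipschitz in $u$. The set where $[u]_{T,\alpha}<\infty$ is the *interpolation class of order $\alpha$*. For $\alpha=1$ it is $\operatorname{dom}T$, and $[u]_{T,1}=|T(u)|$. In a Hilbert space it consists of the initial values of the $\alpha$-Hölder orbits of the semigroup generated by $-T$; see [3,8].

**Lemma 2.3.** *For $0<s\le t$,*
$$t\|T_tu\|\le2\kappa_T(t,u),\qquad \kappa_T(t,u)\le2t\|T_su\| .$$

**Proof.** Let $v^*\in T(v)$, $a=\|T_tu\|$ and $b=\|v^*\|$. By Lemma 2.1,
$$t(a+b)(a-2b)\le ta(a-b)\le\|u-v\|(a+b).$$
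Hence $ta\le\|u-v\|+2tb$, which proves the first inequality. For the second, take $v^*=T_su$ and $v=u-sJ^{-1}v^*$. □

## 3. Maximality under a qualification condition of fractional order

Let $R:Y\rightrightarrows Y^*$ and $T:U\rightrightarrows U^*$ be maximal monotone, and let $B:X\to Y$ and $A:X\to U$ be continuous and linear. We assume that
$$Bx_0\in\operatorname{dom}R\quad\text{and}\quad Ax_0\in\operatorname{dom}T\quad\text{for some }x_0\in X. \tag{2}$$
Put $C_{\nu,\lambda}=B^*R_\nu B+A^*T_\lambda A$. The variational composition of $R\times T$ with $x\mapsto(Bx,Ax)$ is
$$M=\operatorname*{g-lim\,inf}_{\lambda\searrow0}C_{\lambda,\lambda}.$$

**Definition 3.1.** Let $1/2<\alpha\le1$. *Condition $(Q_\alpha)$* holds if there are $K>0$, $k\ge0$ and a function $c$ such that
$$\|T_\lambda Ax\|\le K\|C_{\nu,\lambda}x\|+\lambda^{\alpha-1}\big(k[Ax]_{T,\alpha,\lambda}+c(\|x\|)\big) \tag{3}$$
for all $x\in X$ and $0<\nu\le\lambda\le1$, and
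$$k\le\frac{2\alpha-1}{400\max\{1,K\|A\|\}}. \tag{4}$$

Thus cancellation is allowed in $C_{\nu,\lambda}x$, as long as it is small compared with the size of $T$ near $Ax$ at the scales $t\ge\lambda$. The term containing $k$ cannot simply be absorbed into the left side of (3), because a bound on $C_{\nu,\lambda}x$ gives no direct bound on $C_{\nu,t}x$ for $t>\lambda$. The next proposition overcomes this by comparing $x$ with a different point at each scale, in the spirit of Campanato's method in elliptic regularity.

**Proposition 3.1.** *Assume (2) and $(Q_\alpha)$. For every $r>0$ there is $\Gamma_r$ such that*
$$[Ax]_{T,\alpha,\lambda}\le\Gamma_r,\qquad \|T_\lambda Ax\|\le2\Gamma_r\lambda^{\alpha-1} \tag{5}$$
*whenever $0<\nu\le\lambda\le1$, $\|x\|\le r$ and $\|C_{\nu,\lambda}x\|\le r$.*

**Proof.** Multiplying the norm of $X$ by $\max\{\|A\|,1/K\}$ and increasing $k$, we may assume that
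$$\|A\|\le1,\qquad K\ge1,\qquad k=\frac{2\alpha-1}{400K}.$$
Put $\Lambda=36K$ and $\delta=(10K)^{-2}$, and fix $\nu$. No constant below depends on $\nu$.

*Step 1: localization.* Let $D$ be the closed ball with center $x_0$ and radius $\rho=r+\|x_0\|$, and let $N_D$ be its normal cone mapping. The mappings $G^\lambda=C_{\nu,\lambda}+N_D$, $\nu\le\lambda\le1$, have the form required in Lemma 2.2. If $x^*=C_{\nu,\lambda}x+n^*$ with $n^*\in N_D(x)$, then monotonicity gives
$$\rho\|n^*\|=\langle x-x_0,n^*\rangle\le\langle x-x_0,x^*-C_{\nu,\lambda}x_0\rangle .$$
Therefore $\|C_{\nu,\lambda}x\|\le2\|x^*\|+\|C_{\nu,\lambda}x_0\|$. The last term is bounded by (2) and Theorem 2.1(b). Since $\lambda^{\alpha-1}\ge1$, there is $c_0>0$ such that, with $w_\lambda(x)=[Ax]_{T,\alpha,\lambda}+c_0$,
$$\|T_\lambda Ax\|\le2K\|x^*\|+k\lambda^{\alpha-1}w_\lambda(x)\qquad\forall(x,x^*)\in\operatorname{gph}G^\lambda. \tag{6}$$

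We claim that for every $\lambda\in[\nu,1]$,
$$w_\lambda(x)\le2w_\mu(x)+\Lambda\mu^{1-\alpha}\|x^*\|\qquad\forall(x,x^*)\in\operatorname{gph}G^\lambda,\ \forall\mu\in[\lambda,1]. \tag{7}$$
By induction over dyadic intervals, it suffices to prove (7) for a given $\lambda$, assuming it for all parameters in $[2\lambda,1]$. This assumption is empty when $\lambda>1/2$.

*Step 2: comparison points.* Fix $(x,x^*)\in\operatorname{gph}G^\lambda$ and $t\in[\lambda,1]$, and set
$$E=t^{1-\alpha}\|x^*\|+w_\lambda(x)/\Lambda,\qquad s_j=2^j\lambda,\qquad\sigma_j=s_j/t .$$
Let $n\ge0$ be the first index with $\sigma_n\ge\delta$; then $s_n\le t$. Starting from $(z_0,z_0^*)=(x,x^*)$, use Lemma 2.2 to choose $(z_j,z_j^*)\in\operatorname{gph}G^{s_j}$, $j\le n$, such that
$$\|z_{j+1}-z_j\|=t\|z_{j+1}^*-z_j^*\|\le(ts_j/8)^{1/2}\|T_{s_j}Az_j\|. \tag{8}$$
Put $d_j=t^{-\alpha}\sum_{i<j}\|z_{i+1}-z_i\|$. We show by induction on $j\le n$ that
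$$d_j\le E,\qquad t^{1-\alpha}\|T_{s_j}Az_j\|\le4E\big(K+k\Lambda\sigma_j^{\alpha-1}\big). \tag{9}$$

Suppose (9) holds for all $i<j$. By concavity, $\sqrt2/(1-2^{-\theta})\le5/(2\theta)$ for $0<\theta\le1/2$. Since $\sigma_i<\delta$ for $i<n$, (8) yields
$$d_j\le\sqrt2E\sum_{i<j}\big(K\sigma_i^{1/2}+k\Lambda\sigma_i^{\alpha-1/2}\big)\le E\Big(5K\delta^{1/2}+\frac{5k\Lambda}{2\alpha-1}\Big)=\frac{19}{20}E .$$
Consequently,
$$t^{1-\alpha}\|z_j^*\|\le t^{1-\alpha}\|x^*\|+E\le2E,\qquad w_t(z_j)\le w_t(x)+d_j\le w_\lambda(x)+E .$$
If $j\ge1$, then $s_j\ge2\lambda$, so we may apply (7) at the parameter $s_j$ with $\mu=t$:
$$w_{s_j}(z_j)\le2w_\lambda(x)+2E+\Lambda t^{1-\alpha}\|x^*\|+\Lambda E\le4\Lambda E .$$
For $j=0$ the same bound follows from the definition of $E$. Inserting these estimates in (6) gives the second inequality of (9).

*Step 3: absorption.* Use Lemma 2.3, (9), and $\sigma_n^{\alpha-1}\le\delta^{-1/2}=10K$ to obtain
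$$t^{-\alpha}\kappa_T(t,Ax)\le d_n+2t^{1-\alpha}\|T_{s_n}Az_n\|\le E(1+8K+80Kk\Lambda)\le\frac{\Lambda E}2 .$$
The last step holds because $1+8K\le\Lambda/4$ and $80Kk\le1/5$. Taking the supremum over $t\in[\lambda,\mu]$, we get
$$w_\lambda(x)\le\max\Big\{w_\mu(x),\ c_0+\tfrac12w_\lambda(x)+\tfrac12\Lambda\mu^{1-\alpha}\|x^*\|\Big\}.$$
As $w_\lambda(x)$ is finite and $c_0\le w_\mu(x)$, this proves (7).

Finally, if $\|x\|\le r$, then $x\in D$ and $C_{\nu,\lambda}x\in G^\lambda(x)$. Since $w_1$ is bounded on $D$, (7) with $\mu=1$ gives the first bound in (5). The second follows from Lemma 2.3. □

We come to the main result.

**Theorem 3.1.** *Assume (2) and $(Q_\alpha)$ for some $\alpha\in(1/2,1]$. Suppose that $\overline{B^*RB}$ is maximal monotone, or that $R$ is a subdifferential, or more generally that $Z=(B^*RB)_v$ is maximal monotone. Then:*

(a) *The variational composition $M$ is maximal monotone, and*
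$$M=\operatorname*{g-lim}_{\lambda\searrow0}(B^*R_\lambda B+A^*T_\lambda A)=\operatorname*{g-lim}_{\lambda\searrow0}(Z+A^*T_\lambda A).$$

(b) *For every $r>0$ there is $L$ such that, for small $\lambda$, each point of norm at most $r$ in one of the sets $\operatorname{gph}M$ and $\operatorname{gph}(Z+A^*T_\lambda A)$ is at distance at most $L\lambda^{\alpha-1/2}$ from the other.*

(c) *$[Ax]_{T,\alpha}<\infty$ for every $x\in\operatorname{dom}M$.*

**Proof.** In all cases $Z$ is maximal, by Theorem 2.1(d). Put $C_{0,\lambda}=Z+A^*T_\lambda A$ and $\theta=\alpha-1/2$. Since $T_\lambda$ is continuous, every point of $\operatorname{gph}C_{0,\lambda}$ is a limit, as $\nu\searrow0$, of points of $\operatorname{gph}C_{\nu,\lambda}$. After enlarging $\Gamma_r$, (5) therefore holds also at the points of $\operatorname{gph}C_{0,\lambda}$ of norm at most $r$.

Let $L_r=\Gamma_{r+1}/(1-2^{-\theta})$, and choose $\lambda_r\in(0,1]$ with $L_r\lambda_r^\theta\le1$. For $\nu\ge0$ and positive $\lambda,\mu\in[\nu,\lambda_r]$, we have
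$$p\in\operatorname{gph}C_{\nu,\lambda},\ \|p\|\le r\quad\Longrightarrow\quad\operatorname{dist}(p,\operatorname{gph}C_{\nu,\mu})\le L_r\max\{\lambda,\mu\}^\theta. \tag{10}$$
Indeed, go from $\lambda$ to $\mu$ by successive halvings or doublings, the last step possibly shorter, using Lemma 2.2 with $t=1$. A step that starts at parameter $s$, from a point of norm at most $r+1$, has length at most $\Gamma_{r+1}s^\theta$. These bounds add up to at most $L_r\max\{\lambda,\mu\}^\theta\le1$. By induction all the points have norm at most $r+1$, and (10) follows.

Now take $\nu=0$ and continue halving indefinitely. This gives points $p_j\in\operatorname{gph}C_{0,2^{-j}\lambda}$, of norm at most $r+1$, converging to some $\bar p$ with $\|\bar p-p\|\le L_r\lambda^\theta$. Approximate $p_j$ by points of $\operatorname{gph}C_{\nu,2^{-j}\lambda}$ and apply (10) with $\mu=\nu$. For large $j$ this yields
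$$\limsup_{\nu\searrow0}\operatorname{dist}(\bar p,\operatorname{gph}C_{\nu,\nu})\le\|\bar p-p_j\|+L_{r+2}(2^{-j}\lambda)^\theta .$$
Letting $j\to\infty$ gives $\bar p\in\operatorname{gph}M$. Thus, for $\lambda\le\lambda_r$,
$$p\in\operatorname{gph}C_{0,\lambda},\ \|p\|\le r\quad\Longrightarrow\quad\operatorname{dist}(p,\operatorname{gph}M)\le L_r\lambda^\theta. \tag{11}$$

Let $p=(x,x^*)$ satisfy $\pi(p-q)\ge0$ for all $q\in\operatorname{gph}M$. Choose $p_\lambda=(x_\lambda,x_\lambda^*)\in\operatorname{gph}C_{0,\lambda}$ with $J(x_\lambda-x)+x_\lambda^*-x^*=0$. By (2) and Theorem 2.1(b), there is a bounded family $y_\lambda^*\in C_{0,\lambda}(x_0)$. The inequality
$$\langle x_\lambda-x_0,\ x^*-J(x_\lambda-x)-y_\lambda^*\rangle\ge0$$
shows that $\{p_\lambda\}$ is bounded. By (11), there are $q_\lambda\in\operatorname{gph}M$ with $\|q_\lambda-p_\lambda\|\to0$. Hence
$$\|p-p_\lambda\|^2=-\pi(p-p_\lambda)\le\pi(p-q_\lambda)-\pi(p-p_\lambda)\to0 .$$
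Since $\operatorname{gph}M$ is closed, it contains $p$, and so $M$ is maximal. The same argument applies to every $p\in\operatorname{gph}M$ and shows that $M\subset\operatorname{g-lim\,inf}C_{0,\lambda}$. Theorem 2.1(c) completes the proof of (a).

One half of (b) is (11). For the other, approximate a point of $\operatorname{gph}M$ by points of $\operatorname{gph}C_{0,\mu}$ with $\mu\searrow0$, and use (10). For (c), take $(x_\lambda,C_{\lambda,\lambda}x_\lambda)\to(x,x^*)$ and pass to the limit, for fixed $t$, in $\kappa_T(t,Ax_\lambda)\le\Gamma_rt^\alpha$. □

For $T=0$, condition $(Q_\alpha)$ is trivial and $M=Z$, which is the situation of [14]. The opposite case $R=0$ concerns a single composition.

**Corollary 3.1.** *Let $\operatorname{dom}(A^*TA)\ne\emptyset$ and $1/2<\alpha\le1$. Suppose that*
$$\|T_\lambda Ax\|\le K\|A^*T_\lambda Ax\|+\lambda^{\alpha-1}\big(k[Ax]_{T,\alpha,\lambda}+c(\|x\|)\big)$$
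*for all $x\in X$ and $\lambda\in(0,1]$, with $k$ as in (4). Then $(A^*TA)_v$ is maximal monotone.*

## 4. Relatively bounded perturbations and variational sums

We now derive $(Q_\alpha)$ from a fractional version of (1). In this section $S:X\rightrightarrows X^*$ and $P:U\rightrightarrows U^*$ are maximal monotone, $\|A\|\le1$, and there is $x_0\in\operatorname{dom}S$ with $Ax_0\in\operatorname{dom}P$.

**Theorem 4.1.** *Let $1/2<\alpha\le1$ and $0\le k\le10^{-5}(2\alpha-1)$, and suppose that*
$$[Az]_{P,\alpha}\le k[z]_{S,\alpha}+c(\|z\|)\qquad\forall z\in\operatorname{dom}S. \tag{12}$$
*Then $S_\lambda+A^*P_\lambda A$ graph-converges to a maximal monotone mapping.*

*The same is true of $B^*R_\lambda B+S_\lambda+A^*P_\lambda A$, provided $(B^*RB)_v$ is maximal monotone, $Bx_0\in\operatorname{dom}R$, and*
$$\langle J^{-1}S_\lambda x,B^*R_\nu Bx\rangle\ge0\qquad\forall x\in X,\ 0<\nu\le\lambda\le1. \tag{13}$$

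**Proof.** The first assertion is the case $R=0$ of the second. We verify $(Q_\alpha)$ for $T=S\times P$ and $\tilde Ax=(x,Ax)$. Fix $x$ and $\nu\le\lambda\le1$, and put
$$s^*=S_\lambda x,\qquad z=x-\lambda J^{-1}s^*,\qquad m=[\tilde Ax]_{T,\alpha,\lambda}.$$
Then $s^*\in S(z)$. By Lemma 2.3, $\|z-x\|\le2\kappa_S(1,x)$, so $z$ stays bounded when $x$ does.

Since $\kappa_S(t,x)\le\kappa_T(t,\tilde Ax)$, we also have $\lambda\|s^*\|\le2\lambda^\alpha m$. For $t\le\lambda$ this gives $\kappa_S(t,z)\le t\|s^*\|\le2t^\alpha m$. For $\lambda\le t\le1$ it gives $\kappa_S(t,z)\le\kappa_S(t,x)+\lambda\|s^*\|\le3t^\alpha m$. Thus
$$[z]_{S,\alpha}\le3[\tilde Ax]_{T,\alpha,\lambda}. \tag{14}$$

Put $h=\lambda^{\alpha-1}[Az]_{P,\alpha}$, so that $\|P_\lambda Az\|\le2h$. The monotonicity of $P_\lambda$ gives $\langle AJ^{-1}s^*,P_\lambda Ax-P_\lambda Az\rangle\ge0$. Together with (13), this implies
$$\langle J^{-1}s^*,C_{\nu,\lambda}x\rangle\ge\|s^*\|^2-2h\|s^*\|,$$
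and hence $\|s^*\|\le\|C_{\nu,\lambda}x\|+2h$. Moreover,
$$\|P_\lambda Ax\|\le\frac2\lambda\big(\|x-z\|+\kappa_P(\lambda,Az)\big)\le2\|s^*\|+2h .$$
Therefore $\|T_\lambda\tilde Ax\|\le3\|C_{\nu,\lambda}x\|+8h$. By (12) and (14), inequality (3) holds with $K=3$ and with $24k$ in place of $k$. Since $\|\tilde A\|\le\sqrt2$ and $24\cdot400\cdot3\sqrt2<10^5$, condition (4) holds too. Theorem 3.1 applies. □

Inequality (13) is the familiar acute angle condition. It is void if $S=0$. It also holds if $X$ is a Hilbert space, $B=I$, $R=\partial f$, and the resolvents of $S$ do not increase $f$; see [4, Chapter IV].

We have not optimized the constant, and at $\alpha=1$ the theorem of [5] allows every $k<1$. For perturbations of lower order the size of the constant is irrelevant.

**Corollary 4.1.** *Let $1/2<\alpha\le1$, $0<\beta<\alpha$ and $0<\gamma<\alpha/\beta$. If*
$$[Az]_{P,\alpha}\le c(\|z\|)\big(1+[z]_{S,\beta}\big)^\gamma\qquad\forall z\in\operatorname{dom}S,$$
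*then (12) holds for every $k>0$, with a suitable function $c$. In particular, the conclusions of Theorem 4.1 hold.*

**Proof.** For $t\le1$ we have $\kappa_S(t,z)\le\min\{t^\alpha[z]_{S,\alpha},\kappa_S(1,z)\}$. Hence
$$[z]_{S,\beta}\le[z]_{S,\alpha}^{\beta/\alpha}\,\kappa_S(1,z)^{1-\beta/\alpha}.$$
Since $\gamma\beta/\alpha<1$, Young's inequality gives the claim. □

When $U=X$, the *variational sum* $S+_vP$ is the lower limit of $S_\lambda+P_\mu$ as $\lambda,\mu\to0$ independently, with $\lambda,\mu\ge0$ and $\lambda+\mu>0$; see [2,10]. In general it is only contained in the lower limit along $\lambda=\mu$.

**Theorem 4.2.** *Let $S,P:X\rightrightarrows X^*$ be maximal monotone with $\operatorname{dom}S\cap\operatorname{dom}P\ne\emptyset$. Suppose that*
$$[z]_{P,\alpha}\le k[z]_{S,\alpha}+c(\|z\|)\qquad\forall z\in\operatorname{dom}S,$$
*where $1/2<\alpha\le1$ and $0\le k\le10^{-5}(2\alpha-1)$. Then $S+_vP$ is maximal monotone.*

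**Proof.** By Theorem 4.1, $M=\operatorname{g-lim}(S_\nu+P_\nu)$ is maximal, and it suffices to show $M\subset S+_vP$. Let $p\in\operatorname{gph}M$, and take $p_\nu=(x_\nu,x_\nu^*)\in\operatorname{gph}(S_\nu+P_\nu)$ converging to $p$. By Proposition 3.1, $\|S_\nu x_\nu\|$ and $\|P_\nu x_\nu\|$ are bounded by some $b_\nu=O(\nu^{\alpha-1})$.

Given $\lambda,\mu$, put $\nu=\max\{\lambda,\mu\}$. The argument is symmetric, so suppose $\nu=\lambda$. Choose $q=(z,z^*)\in\operatorname{gph}(S_\lambda+P_\mu)$ with $J(z-x_\nu)+z^*-x_\nu^*=0$. Write $z^*=s^*+u^*$, where $s^*\in S_\lambda(z)$ and $u^*\in P_\mu(z)$. Applying Lemma 2.1 to $S$ and to $P$, we get
$$-\|q-p_\nu\|^2=\pi(q-p_\nu)\ge\nu\|s^*\|^2-2\nu b_\nu(\|s^*\|+\|u^*\|).$$
Since $\|u^*\|\le\|s^*\|+\|z^*\|$, it follows that
$$\|q-p_\nu\|^2\le4\nu b_\nu^2+2\nu b_\nu\big(\|x_\nu^*\|+\|q-p_\nu\|\big).$$
Both $\nu b_\nu^2$ and $\nu b_\nu$ tend to zero, so $q\to p$. □

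## 5. The critical order

The restriction $\alpha>1/2$ is necessary even for linear operators. We use the derivative on a half-line, which also underlies Lions' example on square roots of accretive operators [13].

**Proposition 5.1.** *There are a linear maximal monotone $T$ on $U=L^2(0,\infty)$ and a linear $A:\mathbb R\to U$, with $\|A\|\le1$, such that*
$$\|T_\lambda Ax\|\le2\lambda^{-1/2}|x|\qquad\forall x\in\mathbb R,\ \lambda>0,$$
*but $\operatorname{gph}(A^*TA)_v=\{(0,0)\}$.*

**Proof.** Let $Gu=-u'$ on $H^1(0,\infty)$. Then $\langle u,Gu\rangle=u(0)^2/2$. For $\lambda>0$, the equation $\lambda u+Gu=a$ has the solution $u(s)=\int_s^\infty e^{-\lambda(r-s)}a(r)\,dr$. So $T=G^{-1}$ is maximal monotone, and $T_\lambda=(G+\lambda)^{-1}$ is continuous from $L^2$ to $H^1$.

Let $\lambda_j=4^{-j}$, $j\ge0$. Choose $\varepsilon_j=\pm\frac12$ so that the sums $\sum_{j\le n}\varepsilon_j$ are unbounded but vanish infinitely often. Put $Ax=xa$, where
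$$a(s)=\sum_j\varepsilon_j\lambda_je^{-\lambda_js}.$$
Then $\|a\|\le\frac12\sum_j(\lambda_j/2)^{1/2}\le1$, and
$$u_\lambda(s):=(T_\lambda a)(s)=\sum_j\frac{\varepsilon_j\lambda_j}{\lambda+\lambda_j}e^{-\lambda_js}.$$
Summing geometric series gives
$$\lambda^{1/2}\|u_\lambda\|\le\frac12\sum_j\frac{(\lambda\lambda_j)^{1/2}}{\lambda+\lambda_j}\le2,\qquad\Big|u_{\lambda_n}(0)-\sum_{j\le n}\varepsilon_j\Big|\le\frac12\sum_j4^{-|j-n|}\le1 .$$
The mapping $A^*T_\lambda A$ is multiplication by
$$\langle a,u_\lambda\rangle=\lambda\|u_\lambda\|^2+\tfrac12u_\lambda(0)^2 .$$
This number tends to infinity along one sequence $\lambda\searrow0$ and stays bounded along another. For $(x,x^*)\in\operatorname{gph}(A^*TA)_v$, the first sequence forces $x=0$, and the second then forces $x^*=0$. □

With $R=0$, $S=0$ and $P=T$, this example satisfies (3) and (12) for $\alpha=1/2$ and $k=0$. Also, by Lemma 2.3, every operator satisfies (3) with $k=2$, for any $\alpha$. Hence some smallness condition such as (4) is needed.

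## 6. Elliptic operators with singular coefficients

We end with a class of examples in which the limit can be identified. Their principal part is linear, so they are related to the form constructions of [12], but the operators need not be subdifferentials or sectorial.

Let $X$ be a complex Hilbert space, regarded as a real one and identified with its dual. Let $H$ be self-adjoint, with form $h$ on $W=\operatorname{dom}|H|^{1/2}$. Put $S=\zeta H$, where $|\zeta|=1$ and either $\zeta=\pm i$, or $H\ge0$ and $\operatorname{Re}\zeta\ge0$. Then $S$ is maximal monotone.

Let $\Omega\subset\mathbb R^N$ be open, $U=L^2(\Omega;\mathbb C^n)$ and $\|A\|\le1$. Let $b:\Omega\times\mathbb C^n\to\mathbb C^n$ be a Carathéodory mapping, monotone in its second variable, with
$$|b(x,\xi)|\le V(x)|\xi|$$
for a measurable $V:\Omega\to[1,\infty)$. Its realization $P$ in $U$ is maximal monotone, and $P_\lambda$ is the realization of $b_\lambda$; see [14, Section 5].

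**Theorem 6.1.** *Suppose that $u\mapsto V^\alpha Au$ is bounded from $W$ to $U$ for some $\alpha\in(1/2,1]$. Then $S_\lambda+A^*P_\lambda A$ graph-converges to a maximal monotone $M$. Moreover, $f\in M(u)$ if and only if $u\in W$ and*
$$\operatorname{Re}\Big(\zeta h(u,w)+\int_\Omega b(x,Au)\cdot\overline{Aw}\,dx\Big)=\langle w,f\rangle\qquad\forall w\in W. \tag{15}$$

**Proof.** We have
$$|b_\lambda(x,\xi)|\le\min\{V(x),1/\lambda\}|\xi|, \tag{16}$$
so Lemma 2.3 gives $[Au]_{P,\alpha}\le2\|V^\alpha Au\|$. For real $\tau$,
$$\int_0^1\frac{\tau^2\,dt}{|1+t\zeta\tau|^2}\ge\frac{\tau^2}{1+|\tau|}\ge|\tau|-1 .$$
By the spectral theorem and Lemma 2.3, for $1/2<\beta\le1$,
$$\||H|^{1/2}u\|^2\le\|u\|^2+\int_0^1\|S_tu\|^2dt\le\|u\|^2+\frac4{2\beta-1}[u]_{S,\beta}^2. \tag{17}$$
Corollary 4.1 therefore applies with $\beta\in(1/2,\alpha)$, $\gamma=1$ and $x_0=0$.

The mapping defined by (15) is monotone, so it remains to show that it contains $M$. Let $u_\lambda\to u$ and $S_\lambda u_\lambda+A^*P_\lambda Au_\lambda\to f$, and put $z_\lambda=u_\lambda-\lambda S_\lambda u_\lambda$. By (5), (14) and (17), $\|u_\lambda-z_\lambda\|=O(\lambda^\alpha)$ and $\{z_\lambda\}$ is bounded in $W$. Hence $z_\lambda\to u$ weakly in $W$, and
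$$\langle w,S_\lambda u_\lambda\rangle=\operatorname{Re}\zeta h(z_\lambda,w)\to\operatorname{Re}\zeta h(u,w)\qquad\forall w\in W.$$
By (16),
$$V^{-1/2}|b_\lambda(\cdot,Au_\lambda)|\le V^{1/2}|Az_\lambda|+\lambda^{-1/2}|A(u_\lambda-z_\lambda)|,$$
and the right side is bounded in $L^2$. Along a subsequence, $V^{-1/2}b_\lambda(\cdot,Au_\lambda)$ converges to $V^{-1/2}b(\cdot,Au)$ almost everywhere, hence weakly in $U$. Pairing with $V^{1/2}Aw\in U$ gives (15). □

**Example 6.1.** Let $X=H_0^1(\Omega;\mathbb C)$ and $A=\nabla$. Let $Q\in L^1_{\rm loc}(\Omega;\mathbb R^{N\times N})$ be symmetric, with $Q(x)\ge q(x)I$ for a measurable $q\ge0$. Take $h(u,w)=\int_\Omega Q\nabla u\cdot\overline{\nabla w}$ on the functions of finite energy. If $V=C(1+q)^\eta$ with $C\ge1$ and $0<\eta<1$, Theorem 6.1 applies with $\alpha=\min\{1,1/(2\eta)\}$. It gives a maximal monotone realization of
$$-\zeta\operatorname{div}(Q\nabla u)-\operatorname{div}b(x,\nabla u),\qquad\operatorname{Re}\zeta\ge0 .$$
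For $\zeta=1$ and $b=0$, this is the complexification of the operator in [14, Theorem 6.1].

**Example 6.2.** Let $X=U=L^2(\mathbb R^N;\mathbb C^n)$ and $A=I$, and suppose that $W$ embeds in $H^{m/2}$. This covers Dirac operators with $m=1$ and the Laplacian with $m=2$. By the Hölder and Sobolev inequalities, Theorem 6.1 applies, with $\alpha$ close to $1/2$, whenever $V\in L^p+L^\infty$ and $p>\max\{1,N/m\}$.

In particular, take $N=3$, $S=-i\Delta$ and $b(x,\xi)=iV(x)\xi$. Choose $V\in L^p+L^\infty$, with $3/2<p<2$, square integrable on no nonempty open set. Functions in $H^2(\mathbb R^3)$ are continuous, so $\operatorname{gph}(S+P)=\{(0,0)\}$. Both operators are skew-adjoint and thus coincide with their enlargements. The extended sum of [11] is therefore trivial too, as is the smallest representable extension of $S+P$. Neither Theorem 2.1(d) nor the inclusions of [9,10] yield maximality here, whereas $S+_vP$ is maximal by Corollary 4.1 and Theorem 4.2.
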